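# When Fine-Tuning Must Forget: The Exact Cost of Recombined Names in Token-Additive Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaplan et al. (2026) found that facts about names assembled from pieces of real names erase stored knowledge, and that self-distillation prevents most of the loss. We ask how much of it any method can prevent in their associative-memory model, when the key of a name is a sum of token vectors. Suppose that $M$ random names, each made of $\ell$ tokens from pools of size $n$, receive random answers from $V$ new ones, while the remaining names share one stored answer. Fix $c=M^\ell/(n^\ell V^{\ell-1})$, and let $n\to\infty$ and then $V\to\infty$. Every such memory that learns the new facts forgets, asymptotically, at least a fraction
$$1-\int_0^1e^{-cz^{\ell-1}}\,dz$$
of the stored facts. For $c<1$, an explicit rule attains this value and recalls almost all new facts. A lower bound within a factor of two at small $c$ holds for additive updates to any pretrained network with few distinct stored answers. Finally, for arbitrary keys and random answers, we bound the forgetting of a Hebbian step by a power of the accumulated overlap. Recombined names show that no algorithm can improve this worst-case guarantee by more than a factor depending on $\ell$.

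## 1 Introduction

Fine-tuning on new facts makes language models give wrong answers to questions they used to get right. Kaplan et al. (2026) traced this to overlap between old and new subjects. In their central experiment, invented places built from the tokens of real places cause heavy forgetting, while random identifiers cause almost none. They explain the contrast with an associative memory and a heuristic Gaussian forgetting law. They also show that self-distillation removes most of the forgetting, and conclude that the loss is avoidable.

How far can such mitigations go? Analyzing one optimizer cannot settle this, because a better one may exist. We therefore study all weights that fit the new facts. We keep the recombined names and random answers of that experiment, and model a key as a sum of token vectors (§2).

The obstruction is visible in four names. Suppose that *Berg·amo* and *Pal·ermo* are in Italy, and we teach that *Berg·ermo* and *Pal·amo* are in Greece. Both pairs contain the same tokens, so the total advantage of Greece over Italy is the same on both. One of the real cities must lose its answer. A learner facing many such conflicts can choose which side to lose, and can try to make the losses fall on the same few names. We determine exactly how well this can be done (§3).

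We then allow a nonlinear pretrained network with several stored answers, together with a small adapter of arbitrary form (§4). Last, we consider arbitrary keys and identify the worst-case dependence of forgetting on overlap (§5).

We make three contributions.

1. For token-additive memories with one stored answer, we find the asymptotically optimal forgetting curve. With two-token names, no algorithm beats one Hebbian step by more than a factor of four.
2. For additive updates to any pretrained network, we prove a lower bound of the same order when the number of stored answers is small compared with the number of new facts per token.
3. We prove a forgetting law for arbitrary keys and show that it is optimal up to constants in the worst case. Forgetting can be forced once the accumulated overlap is of order $\sqrt V$, whereas a Gaussian tail predicts safety up to order $V/\log V$.

## 2 Recombined Names in an Additive Memory

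### 2.1 Preliminary: The Associative-Memory Account

A subject $x$ has a unit key $k_x\in\mathbb R^d$, and an answer $y$ has an unembedding $u_y$. The memory returns the answer with the largest score $s_y(x)=u_y^\top Wk_x$. Given new facts $(x^j,a_j)$, $j\le M$, with answers in $[V]=\{1,\dots,V\}$, the *Hebbian step* adds
$$\eta\sum_{j=1}^M(u_{a_j}-\bar u)\,k_{x^j}^\top,\qquad \bar u=\frac1V\sum_{a\in[V]}u_a \tag{1}$$
to $W$. This is the update in Lemma 1 of Kaplan et al., evaluated at a uniform prediction over the new answers.

For a stored subject $x_h$ with margin $m_h$, let $\rho_{jh}=\langle k_{x^j},k_{x_h}\rangle$. Its accumulated overlap is $S_h=\sum_j\rho_{jh}^2$. Their law approximates the probability of forgetting by a Gaussian tail in $m_h/(\eta\sqrt{S_h/d})$. It is derived for distinct new answers, and they note that repeated answers change the constant. We treat repeated answers, as in their experiment. With orthonormal unembeddings and uniform answers, each score fluctuation has variance about $\eta^2S_h/V$.

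### 2.2 Setup

**Data.** Fix $\ell\ge2$. A name is a tuple $x\in[n]^\ell$. The new facts are independent and uniform on $[n]^\ell\times[V]$. Define
$$\lambda=\frac{M}{nV},\qquad c=V\lambda^\ell .$$
We call $c$ the *load*. The pretrained model gives each name an answer $b(x)\notin[V]$. The stored facts are the pairs $(x,b(x))$ for all names other than the new subjects.

**Models.** A memory is *additive* if, up to a positive factor depending only on $x$,
$$s_y(x)=\sum_{t=1}^\ell f_{y,t}(x_t)$$
for some real numbers $f_{y,t}(i)$. This covers $u_y^\top Wk_x$ whenever $k_x$ is a positive multiple of a sum of token vectors. Examples are mean pooling and a softmax attention head whose query does not depend on the name. The width is unrestricted, and $W$, the token vectors and the unembeddings may all be trained.

**Metrics.** We use three.

- $\mathrm{Fgt}$ is the number of stored facts whose answer no longer has the unique top score, divided by $n^\ell$.
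- $\mathrm{Err}$ is the fraction of new facts whose answer does not have the unique top score.
- $\mathrm{Miss}$ is the fraction of new facts with $s_{a_j}(x^j)\le s_{b(x^j)}(x^j)$. It corresponds to the efficacy criterion of Meng et al. (2022).

Since $\mathrm{Miss}\le\mathrm{Err}$, lower bounds that assume small $\mathrm{Miss}$ also apply under small $\mathrm{Err}$.

**Reference instance.** Take $d=\ell n$, orthonormal token vectors $e_{t,i}$, keys $k_x=\ell^{-1/2}\sum_te_{t,x_t}$, and orthonormal unembeddings $u_0,\dots,u_V$. Let $\eta=1$, $m=1-\frac1{2\ell}$, and $W=m\ell^{-1/2}u_0\sum_{t,i}e_{t,i}^\top$. Every name then has answer $0$ with margin $m$.

**Limit.** In the *iterated limit* we fix $c$, set $\lambda=(c/V)^{1/\ell}$ and $M=\lfloor\lambda nV\rfloor$, and let $n\to\infty$ and then $V\to\infty$. As $n\to\infty$, a random name shares one token with a Poisson$(\ell\lambda V)$ number of new subjects and two tokens with none. So almost all stored facts of the reference instance have
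$$\max_j|\rho_{jh}|=\frac1\ell,\qquad S_h\sim\frac{\lambda V}{\ell},\qquad c\sim\frac{(\ell S_h)^\ell}{V^{\ell-1}}. \tag{2}$$
The new answers carry $M\log_2V=o(nV)$ bits, while their rows of the memory contain $\ell nV$ weights. By this count the memory is nearly empty.

## 3 Recombined Names Force an Exactly Computable Loss

Define
$$F_\ell(c)=1-\int_0^1e^{-cz^{\ell-1}}dz,\qquad\text{so that}\qquad F_2(c)=1-\frac{1-e^{-c}}c .$$

**Theorem 1 (Optimal forgetting).** *Let $b\equiv0$, and fix $\ell\ge2$, $c>0$ and $\varepsilon>0$. For all sufficiently large $V$, the following hold as $n\to\infty$.*

*(a) With probability tending to one, every additive memory satisfies*
$$\mathrm{Fgt}+c\cdot\mathrm{Miss}\ \ge\ F_\ell(c)-\varepsilon .$$

*(b) An explicit rule, which sees only the new facts, gives an additive memory with $\mathrm{Miss}=0$ and $\limsup_n\mathbb E\,\mathrm{Fgt}\le F_\ell(c)+\varepsilon$. If $c<1$, it also has $\limsup_n\mathbb E\,\mathrm{Err}\le\varepsilon$.*

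*(c) On the reference instance, the expected forgetting of the Hebbian step is eventually within $\varepsilon$ of $1-\exp(-c\,\ell^\ell/\ell!)$.*

The proofs are in Appendices A and B. Part (a) holds for all additive memories at once. It therefore covers self-distillation with any teacher and prompts, freezing, weight penalties, and retraining with every stored fact available.

The optimal rule sorts the new facts by their first token and gives them geometrically increasing weights. A stored name whose first token lies at quantile $z$ then loses a conflict at rate $cz^{\ell-1}$. The main work is to show that no other way of resolving conflicts concentrates the damage better.

| Load $c$ | Hebbian step | Best possible |
|---|---|---|
| 0.1 | 18.1% | 4.8% |
| 0.5 | 63.2% | 21.3% |
| 0.9 | 83.5% | 34.1% |

*Table 1: Limiting forgetting for two-token names.*

**The largest possible gain is fourfold.** Concavity gives $1-e^{-cz}\ge\frac z2(1-e^{-2c})$, and integration gives $F_2(c)\ge\frac14(1-e^{-2c})$. For $\ell=2$, the Hebbian step is thus within a factor of four of optimal. The ratio tends to four as $c\to0$.

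**One identifier token removes the floor.** Suppose that every new name contains a token found in no stored name, and take any additive memory that recalls the new facts. For all $a\in[V]$, add $\ell C$ to $f_{a,t}$ at these tokens and subtract $C$ at the others. On a new name, all new answers gain the same positive amount. On a stored name, they lose $\ell C$. For large $C$ nothing is forgotten.

**Approximate additivity suffices.** Suppose that each $s_a-s_0$ is uniformly within $\gamma$ of an additive function $g_a$. Applying part (a) to $g_a-\gamma$ gives the same bound, provided that $\mathrm{Miss}$ counts the facts with $s_{a_j}(x^j)-s_0(x^j)\le2\gamma$.

> **Insight 1: Some Interference Is Forced (§3).** In an additive memory, recombined names impose a forgetting floor even when almost all parameter capacity is free.

## 4 A Floor Persists on Top of Nonlinear Networks

We now let $b$ be any map from names to $K$ answers outside $[V]$. The fine-tuned scores may be any function
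$$s_y(x)=\psi_y(x)+\sum_{t=1}^\ell f_{y,t}(x_t),\qquad\psi\in\Psi. \tag{3}$$
Here $f$ is unrestricted, and $\Psi$ is a set of at most $2^B$ arbitrary score tables, fixed before the new facts are drawn. For example, $\Psi$ may list the logits of a pretrained network under every setting of a $B$-bit adapter.

**Theorem 2 (Arbitrary pretrained scores).** *Fix $\ell\ge2$ and $0\le\delta<\frac1{2\ell}$, and put $\kappa=\frac1{2\ell}-\delta$. Consider any sequence of instances in which $V\to\infty$, $c$ is bounded, and*
$$Kn+B+V\log V=o(M).$$
*Every algorithm that outputs scores of the form (3) with $\mathbb E\,\mathrm{Miss}\le\delta$ has*
$$\mathbb E\,\mathrm{Fgt}\ \ge\ (1-o(1))\,\frac{\kappa^2c}{\kappa+c}.$$

The proof is in Appendix C. This theorem needs no particular order of limits, and $c$ may tend to zero. For $\delta=0$ and small $c$, the bound is about $c/(2\ell)$.

In the other direction, suppose that $\Psi$ contains the pretrained logits, and add to them a large multiple of the scores from Theorem 1(b). The analysis of that rule relies on strict inequalities between scores, so it still applies. In the iterated limit it gives forgetting at most $F_\ell(c)\le c/\ell$. The two bounds differ by a factor that tends to two as $c\to0$.

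> **Insight 2: Small Adapters Do Not Remove the Floor (§4).** With few stored answers, an additive update plus $o(1)$ arbitrary bits per new fact still forgets at a rate of order $c$.

## 5 Worst-Case Forgetting Is a Power of the Overlap

Could another key geometry be much worse? Our last theorem assumes no token structure.

**Theorem 3 (Overlap law).** *Take any unit keys, orthonormal unembeddings and any pretrained $W$. Let the new answers be independent and uniform on $[V]$. Consider a stored fact with answer outside $[V]$, margin $m_h>0$, and $|\rho_{jh}|\le\rho$ for all $j$, where $\rho>0$. Write $m_h/(\eta\rho)=r-1+\gamma$, with $r$ a positive integer and $\gamma\in(0,1]$. After the Hebbian step,*
$$\Pr[\text{forget }x_h]\ \le\ 2V\left(\frac{e\,r\,S_h}{\gamma^2\rho^2\,V}\right)^{r}. \tag{4}$$

The proof is in Appendix D. The exponent $r$ is the number of maximally overlapping facts that must agree on an answer to overturn the margin.

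On the reference instance, $r=\ell$ and $\gamma=\frac12$. By (2), the right side of (4) is asymptotic to $2(4e\ell^2)^\ell c$. For $c<1$, Theorem 1 forces forgetting at least $F_\ell(c)\ge c/(2\ell)$. Hence no algorithm that learns the new facts can improve (4), as a guarantee over all keys, by more than a factor depending on $\ell$.

**Corollary 4 (Equal overlap, different outcomes).** *In the iterated limit, there are two instances with the same $d$, $V$, $M$ and margins, and with $S_h\sim\frac12\sqrt{0.9\,V}$ for almost all stored facts, that behave as follows. In the first, with high probability, every $W$ that recalls 99% of the new facts forgets at least 33% of the stored facts. In the second, the Hebbian step has vanishing expected $\mathrm{Fgt}$ and $\mathrm{Err}$.*

The instances use two-token and four-token names (Appendix D). They are consistent with the variance bound of Kaplan et al. What fails is the passage from a variance to a Gaussian tail. In the first instance the variance $S_h/V$ is of order $V^{-1/2}$, so a Gaussian tail would predict forgetting $e^{-\Omega(\sqrt V)}$.

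> **Insight 3: Accumulated Overlap Does Not Determine Forgetting (§5).** The largest single overlap, relative to the margin, sets the exponent of the worst-case law.

## 6 Related Work

**Forgetting and overlap.** The recombined names, the update and the statistic $S_h$ come from Kaplan et al. (2026). The closest lower bound we know that holds for every learner is due to Bindra and Panwar (2026). They find the least squared change in old outputs needed to fit one new item in a linear network. Such a change need not flip any answer, whereas we count flipped answers after many facts. Barman et al. (2026) derive forgetting for an axiomatized class of kernel-threshold memories. Marek et al. (2026) observe that nearly saturated language models cannot absorb new information without forgetting. Our floor appears far below the parameter count.

**Capacity of associative memories.** Nichani et al. (2025) showed that, with random embeddings, the number of storable facts matches the parameter count up to logarithmic factors. Barnfield et al. (2026) and Giorlandino et al. (2026) obtained the sharp threshold. Keys that share tokens lie outside their model. Our reference keys are sparse patterns like those of Willshaw et al. (1969), and Theorem 1(c) is a standard calculation for such patterns. Parts (a) and (b) optimize over all real weights.

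**Proof techniques.** The four-name obstruction is the classical failure of linear threshold functions on XOR (Minsky and Papert, 1969). Averaging over cyclic diagonals follows the spirit of Katona (1972). For $\ell=2$, inequality (9) below is a continuous form of Landau's (1953) condition on tournament scores. Lemma 5 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012) to sparse vectors. Geometric weights are the usual linear encoding of a decision list. Theorem 3 uses the truncation of Fuk and Nagaev (1971).

## 7 Conclusion

In token-additive memories, learning facts about recombined names forces a loss that no training method removes. We computed this loss exactly for one stored answer, bounded it for more general pretrained models, and matched it with a worst-case overlap law.

The exact curve is asymptotic, and the rule attaining it uses exponentially large weights. For $c\ge1$ we prove attainment only under the $\mathrm{Miss}$ criterion. Theorem 2 requires few stored answers and a small non-additive update. A deep network with ample name-specific capacity can escape both lower bounds, so we make no claim about the residual forgetting measured in such networks.

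## A The Lower Bound: Theorem 1(a)

**Notation.** Logarithms are natural. We write $H$ for entropy, $H_p$ for the entropy of a Bernoulli$(p)$ variable, and $I$ for mutual information. Closeness of laws is in total variation.

Given $\ell$ names $x^{(s)}$, $s\in\mathbb Z_\ell$, called *rows*, define their *diagonals* by $\tilde x^{(s)}_t=x^{(s+t)}_t$. At each position the rows and the diagonals use the same tokens. So every $g(x)=\sum_tf_t(x_t)$ satisfies
$$\sum_sg(x^{(s)})=\sum_sg(\tilde x^{(s)}). \tag{5}$$

### A.1 Two Lemmas

The first lemma shows that a sparse colored vector looks like a product measure once a few coordinates are revealed.

**Lemma 5 (Sparse pinning).** *Let $X\in\{0,1,\dots,Q\}^V$ be random, with $\sigma_a=\mathbf 1[X_a\ne0]$ independent Bernoulli$(p)$ variables. Let $k,N\ge1$ be integers with $Nk\le V/2$. There is a set $P\subseteq[V]$, $|P|\le Nk$, with the following property.*

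*Put $U=X_P$, and let $\pi_a(\cdot\mid U)$ be the law of $X_a$ given $U$ and $X_a\ne0$, chosen arbitrarily where undefined. Given $U$, let $X'$ have independent coordinates, each nonzero with probability $p$ and then distributed as $\pi_a(\cdot\mid U)$. For a uniform $k$-subset $R$ of $[V]\setminus P$,*
$$\mathbb E_R\,\mathrm{KL}\big((U,X_R)\,\|\,(U,X'_R)\big)\le2kp\log Q\,\Big(\frac1N+\frac{Nk}V\Big).$$

*Proof.* Order the coordinates at random as $i_1,\dots,i_V$, and let
$$h_s=\mathbb E\,H(X_{i_{s+1}}\mid X_{i_1},\dots,X_{i_s}).$$
The sequence $h_s$ is nonincreasing, and $h_0\le H_p+p\log Q$. For $s\le V/2$, the chain rule gives
$$VH_p\le H(X)\le sh_0+(V-s)h_s\le\tfrac V2(h_0+h_s).$$
Hence $h_0-h_{Nk}\le2p\log Q$. Some $s\in\{0,k,\dots,(N-1)k\}$ therefore has $h_s-h_{s+k}\le(2p\log Q)/N$. Let $P$ be the first $s$ coordinates and $R$ the next $k$. The divergence equals
$$\Big[\sum_{a\in R}H(X_a\mid U)-H(X_R\mid U)\Big]+\sum_{a\in R}I(\sigma_a;U).$$
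The bracket has mean $\sum_{i=0}^{k-1}(h_s-h_{s+i})\le(2kp\log Q)/N$. For the last sum, independence of the $\sigma_a$ gives
$$\sum_{a\notin P}I(\sigma_a;U)\le I(\sigma_{[V]\setminus P};U\mid\sigma_P)\le H(U\mid\sigma_P)\le Nkp\log Q.$$
Each $a\notin P$ lies in $R$ with probability at most $2k/V$. So the bound holds on average over $P$, and hence for some $P$. ∎

The second lemma shows that a short description of each token says little about which tokens were paired in the data.

**Lemma 6 (Types are nearly independent).** *Fix $V$, $\lambda$ and a finite set $\Omega$. With probability tending to one as $n\to\infty$, the following holds for all maps $\tau_1,\dots,\tau_\ell:[n]\to\Omega$. Let $\nu_t$ be the law of $\tau_t$ at a uniform token, and let $J$ be uniform on $[M]$. Then*
$$\mathrm{KL}\Big(\mathrm{Law}\big(a_J,\tau_1(x^J_1),\dots,\tau_\ell(x^J_\ell)\big)\,\Big\|\,\mathrm{Unif}[V]\otimes\bigotimes_t\nu_t\Big)\le\frac nM\Big(1+\sum_tH(\nu_t)\Big).$$

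*Proof.* We use two facts from the method of types (Cover and Thomas, 2006, Chapter 11). At most $e^{nH(\nu)}$ maps have a given law $\nu$. The empirical law of $M$ i.i.d. samples from an alphabet of size $D$ has divergence above $z$ from the true law with probability at most $(M+1)^De^{-Mz}$.

Apply the second fact to fixed maps, with $z$ equal to the claimed bound. There are polynomially many possible laws $\nu_t$, so a union bound gives failure probability at most $\mathrm{poly}(n)\,e^{-n}$. ∎

### A.2 Proof of the Bound

Fix an integer $Q\ge2$, and let $p=1-e^{-\lambda}$. Then $p/\lambda\to1$ and $Vp^\ell\to c$ as $V\to\infty$. With probability tending to one as $n\to\infty$, the data have three properties.

1. Each answer occurs in $(1+o_n(1))M/V$ facts.
2. At each position, the set of answers occurring with a uniform token is $o_n(1)$-close in law to a $p$-random subset of $[V]$. This follows from the Poisson limit and the bounded-differences inequality.
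3. The conclusion of Lemma 6 holds for $\Omega=\{0,\dots,Q\}^V$.

Fix such data and any additive memory. Subtracting $f_{0,t}$ from every $f_{y,t}$, we may assume $s_0\equiv0$. Below, $o(1)$ refers to the iterated limit with $Q$ fixed, and is uniform over memories.

**Step 1: Coloring the weights.** At position $t$, fact $j$ has *weight* $f_{a_j,t}(x^j_t)$. For each $a$ and $t$, sort the facts with answer $a$ by this weight. Split them into $Q$ consecutive bins whose sizes differ by at most one. The bin number is the fact's *color* $\chi_t(j)$. Let $\theta_{a,t}(\chi)$ be the least weight in bin $\chi$, and set
$$G_a=\Big\{\chi\in[Q]^\ell:\ \sum_t\theta_{a,t}(\chi_t)>0\Big\}.$$

Weights whose colors lie in $G_a$ have positive sum. Conversely, suppose that weights have positive sum and their color vector $\chi$ is outside $G_a$. Then $\chi+(1,\dots,1)$ lies in $G_a$ or outside the grid. Since $G_a$ is upward closed, each line parallel to $(1,\dots,1)$ contains at most one such *boundary* vector. There are at most $\ell Q^{\ell-1}$ lines, so boundary vectors form at most an $\ell/Q$ fraction of the grid.

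**Step 2: Assigning types to tokens.** The *profile* of token $i$ at position $t$ is a vector in $\{0,\dots,Q\}^V$. Its coordinate $a$ is $\chi_t(j)$ for the first fact $j$ with $a_j=a$ and $x^j_t=i$, and is $0$ if there is no such fact.

A uniform name has independent profiles $X^1,\dots,X^\ell$. If $(X^1_a,\dots,X^\ell_a)\in G_a$ for some $a$, then $s_a>s_0$ on that name. By property 2, we may alter each $X^t$ on an event of probability $o_n(1)$ so that its support is exactly $p$-random. The alphabets do not depend on $n$, so this changes entropies by $o_n(1)$.

Apply Lemma 5 to each $X^t$, with $k=\lceil2Vp^{\ell-1}\rceil$ and $N=\lceil\log V\rceil$. Here $k\to\infty$, $kp\to2c$ and $Nk/V\to0$, so its bound is $o(1)$. We obtain sets $P_t$, kernels $\pi^t_a$, and *types* $U_t=X^t_{P_t}$, which we pad with zeros to lie in $\Omega$. Their laws $\nu_t$ satisfy
$$H(\nu_t)\le Nk\,(H_p+p\log Q)=O(\log^2V).$$
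Put $\nu=\bigotimes_t\nu_t$. For a vector of types $\tau$, define
$$r_a(\tau)=\Big(\bigotimes_t\pi^t_a(\cdot\mid\tau_t)\Big)(G_a),\qquad r(\tau)=\frac1V\sum_ar_a(\tau).$$

**Step 3: Bounding retention through types.** Let $P=\bigcup_tP_t$. Consider the event that no $a\notin P$ has $(X^1_a,\dots,X^\ell_a)\in G_a$. Replace the profiles, one at a time, by the vectors $X'$ of Lemma 5.

Given the other $\ell-1$ vectors, the event depends on vector $t$ only at the coordinates outside $P_t$ where all the others are nonzero. At every stage these coordinates form a $p^{\ell-1}$-random subset of $[V]\setminus P_t$. With probability $1-o(1)$ this subset has at most $k$ elements, and it can then be extended to a uniform $k$-subset. By Lemma 5 and Pinsker's inequality, each replacement changes the probability of the event by $o(1)$.

After all replacements, the coordinates are independent given the types. The probability of the event is then $\int\prod_{a\notin P}(1-p^\ell r_a)\,d\nu$. We have $Vp^\ell\to c$ and $|P|/V\to0$, and new subjects form a vanishing fraction of names. Therefore
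$$1-\mathrm{Fgt}\le\int e^{-cr}\,d\nu+o(1). \tag{6}$$

**Step 4: The law of a random fact.** Let $J$ be a uniform fact, with answer $A$ and token types $T_1,\dots,T_\ell$. Since $M/n$ is of order $V^{1-1/\ell}$ and $H(\nu_t)=O(\log^2V)$, Lemma 6 and Pinsker's inequality give
$$(A,T_1,\dots,T_\ell)\ \text{ is }o(1)\text{-close to }\ \mathrm{Unif}[V]\otimes\nu. \tag{7}$$

For each $t$, the facts that define profile coordinates at position $t$ correspond bijectively to the nonzero coordinates of all profiles. They make up a fraction $p/\lambda+o_n(1)=1-o(1)$ of the facts. So $(A,T_t,\chi_t(J))$ is $o(1)$-close to $(a,U_t,X^t_a)$ conditioned on $X^t_a\ne0$, with $a$ uniform. Under this last law, the color given answer and type has law $\pi^t_a$. Together with (7), this gives
$$(A,T_t,\chi_t(J))\ \text{ is }o(1)\text{-close to }\ \mathrm{Unif}[V]\otimes\nu_t\otimes\pi^t. \tag{8}$$

**Step 5: No set of types can be sheltered.** Draw $A$ as above. Then draw $\ell$ independent uniform facts with answer $A$ as rows. Each entry of a diagonal inherits the weight, color and type it has in its row. We make three observations.

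- By (7), the type vectors of the $\ell$ diagonals are jointly $o(1)$-close to independent samples from $\nu$.
- The entries of one diagonal come from different rows, so they are independent given $A$. By (8), every function $\phi$ with values in $[0,1]$ satisfies, on that diagonal,
$$\mathbb E\big[\phi(\text{types})\,\mathbf 1[\text{colors}\in G_A]\big]=\int\phi\,r\,d\nu+o(1).$$
- With probability at least $1-\ell\cdot\mathrm{Miss}$, every row has positive total weight. By (5), some diagonal then does too. Given $A$, the colors of each diagonal are $o(1)$-close to uniform on $[Q]^\ell$. By Step 1, some diagonal has colors in $G_A$, except with probability at most $\ell\cdot\mathrm{Miss}+\ell^2/Q+o(1)$.

Outside this exceptional event, the product of $\phi$ over the diagonals is at most the sum of $\phi\cdot\mathbf 1[\text{colors}\in G_A]$ over the diagonals. Taking expectations, with $\beta=\int\phi\,d\nu$,
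$$\int\phi\,r\,d\nu\ \ge\ \frac{\beta^\ell}\ell-\zeta,\qquad \zeta=\mathrm{Miss}+\frac\ell Q+o(1).$$
Let $r^*$ be the nondecreasing quantile function of $r$ under $\nu$. Choose $\phi$ to select the lowest $\beta$ mass of $r$, splitting an atom if necessary. Then
$$\int_0^\beta\big(r^*(z)-z^{\ell-1}\big)\,dz\ \ge\ -\zeta\qquad\text{for all }\beta\in[0,1]. \tag{9}$$

**Step 6: Convexity.** Put $w(z)=ce^{-cr^*(z)}$. Convexity of the exponential gives
$$e^{-cz^{\ell-1}}\ge e^{-cr^*(z)}+w(z)\big(r^*(z)-z^{\ell-1}\big).$$
The function $w$ is nonincreasing with values in $[0,c]$. It is therefore a mixture of indicators of intervals $[0,\beta]$, with total mass at most $c$. Integrating and using (9),
$$\int e^{-cr}d\nu\le\int_0^1e^{-cz^{\ell-1}}dz+c\zeta.$$
With (6), this gives $\mathrm{Fgt}+c\cdot\mathrm{Miss}\ge F_\ell(c)-c\ell/Q-o(1)$. Taking $Q>2c\ell/\varepsilon$ completes the proof. ∎

## B The Optimal Rule and the Hebbian Step: Theorem 1(b, c)

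**Construction.** Say that an answer $a$ *covers* a name $x$ if, for every $t$, some fact with answer $a$ has token $x_t$ at position $t$ and first token at most $x_1$.

Group the facts by first token. Within each group, draw an arc $j\to j'$ if $a_{j'}\ne a_j$ and $a_{j'}$ covers $x^j$. Rank all facts from $1$ to $M$ by increasing first token. Within a group, order them so that every arc between different strongly connected components points to a lower rank.

Put $\omega_j=(2\ell)^{\mathrm{rank}(j)}$ and $f_{0,t}=0$. For $a\in[V]$, define
$$f_{a,1}(i)=\ell\max\{\omega_j:a_j=a,\ x^j_1=i\},$$
$$f_{a,t}(i)=-\min\{\omega_j:a_j=a,\ x^j_t=i\}\qquad(t\ge2).$$
If the set is empty, the entry is $-(2\ell)^{M+1}$.

**Every new answer beats the old one.** We have $s_{a_j}(x^j)\ge\ell\omega_j-(\ell-1)\omega_j=\omega_j>0$. Hence $\mathrm{Miss}=0$.

**Forgetting.** Suppose that $s_a(x)\ge0$. Then none of the $\ell$ sets is empty. Let $j_1,\dots,j_\ell$ attain the extrema. For each $t$ we have $\omega_{j_t}\le\ell\omega_{j_1}$, so $\mathrm{rank}(j_t)\le\mathrm{rank}(j_1)$. Thus $a$ covers $x$. On an uncovered name, all new answers therefore have strictly negative scores.

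Let $n\to\infty$ with $x_1/n\to z$. The numbers of facts that witness covering, for the different pairs $(a,t)$, converge to independent Poisson variables. Their means are $\lambda$ for $t=1$ and $\lambda z$ for $t\ge2$. So the limiting probability that $x$ is uncovered is at least $(1-cz^{\ell-1}/V)^V$. Integrating over $z$ and letting $V\to\infty$ gives the bound on $\mathbb E\,\mathrm{Fgt}$.

**Recall for $c<1$.** Suppose that $s_a(x^j)\ge s_{a_j}(x^j)$ for some new answer $a\ne a_j$. Then $a$ covers $x^j$, and the fact $j_1$ above satisfies $\ell\omega_{j_1}\ge\omega_j$. So $j\to j_1$ is an arc to a higher rank, and $j$ lies on a directed cycle.

Fix $j$ and condition on its group. As $n\to\infty$, the number of other members converges to a Poisson variable with mean $L=\lambda V$. With probability tending to one, the members have distinct tokens at each position $t\ge2$. A given cycle of length $i$ then requires $i(\ell-1)$ distinct triples (position, token, answer) to occur in facts outside the group. In the limit these events are independent, and each has probability at most $\lambda$. Since $L\lambda^{\ell-1}=c$,
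$$\limsup_n\mathbb E\,\mathrm{Err}\le\sum_{i\ge2}L^{i-1}\lambda^{i(\ell-1)}=\frac{c^2}{(1-c)L}.$$
This tends to zero as $V\to\infty$, which proves (b).

**The Hebbian step.** For a name $x$, let $N_a$ count the pairs $(j,t)$ with $a_j=a$ and $x^j_t=x_t$. Let $\bar N$ be the average of the $N_a$. After (1), we have $s_a(x)=(N_a-\bar N)/\ell$ and $s_0(x)=1-\frac1{2\ell}$.

As $n\to\infty$, the $N_a$ converge to independent Poisson$(\ell\lambda)$ variables. Thus $\bar N\le\frac12$ with probability $1-o(1)$. On this event, the answer at $x$ changes exactly when some $N_a\ge\ell$. Since $V\Pr[N_a\ge\ell]\to c\,\ell^\ell/\ell!$, part (c) follows. ∎

## C Arbitrary Pretrained Scores: Theorem 2

**Balancing the answers.** Since $M/V\gg\log V$, Chernoff's bound gives a multiple $q$ of $\ell$, with $q=(1-o(1))M/V$, such that every answer has at least $q$ facts with probability $1-o(1)$. Condition on this event and keep the first $q$ facts of each answer. Their names remain independent and uniform, and $\mathbb E\,\mathrm{Miss}\le\delta+o(1)$.

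A *tuple* is an ordered list of $\ell$ distinct kept facts with a common answer $a$. We regard its names as rows.

**Tuples that force a change.** Define
$$D_a(x)=s_{b(x)}(x)-\psi_a(x),\qquad g_a(x)=\sum_tf_{a,t}(x_t).$$
Then $s_a(x)-s_{b(x)}(x)=g_a(x)-D_a(x)$. Call a tuple *forcing* if
$$\sum_sD_a(x^{(s)})\ge\sum_sD_a(\tilde x^{(s)}).$$
If a forcing tuple contains no missed fact, then (5) gives $\sum_s(g_a-D_a)(\tilde x^{(s)})>0$. So one of its diagonals loses its pretrained answer.

**Half of the tuples are forcing.** First fix $D$. The map that sends the array $(x^{(s)}_t)$ to $(x^{(t-s)}_t)$ permutes the entries at each position, so it preserves the law of the array. It also exchanges the set of rows with the set of diagonals. Each tuple is therefore forcing with probability at least $\frac12$.

We need this uniformly in $D$. For fixed $\psi$, the forcing condition is an affine inequality in the $K\ell n$ weights of the stored answers. These conditions form a class of VC dimension at most $K\ell n+1$. By Sauer's lemma, the union over $\psi\in\Psi$ has VC dimension $v=O(K\ell n+B)$.

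For $N$ independent observations and a class of VC dimension $v$, the expected supremum of the deviation of empirical frequencies from their means is $O(\sqrt{v/N})$. This standard bound follows from symmetrization and the entropy estimate of Dudley (1978), and it does not require identical distributions.

Following Hoeffding (1963), permute the kept facts of each answer and cut them into consecutive tuples. This gives $N=Vq/\ell$ independent tuples. The fraction of all tuples that are forcing is the average, over permutations, of the fraction among these $N$. Since $v=o(M)$, Jensen's inequality shows that the expected forcing fraction for the algorithm's output is at least $\frac12-o(1)$.

The expected fraction of tuples that contain a missed fact is at most $\ell\delta+o(1)$. Rotating a tuple permutes its diagonals cyclically. Hence the diagonal $\tilde x^{(0)}$ loses its answer for an expected fraction at least $\kappa-o(1)$ of the tuples.

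**From tuples to names.** Let $x$ be an independent uniform name, and let $Z$ count the tuples with $\tilde x^{(0)}=x$. Let $C$ be the event that $x$ loses its pretrained answer. The number of tuples is $(1-o(1))cn^\ell$, so
$$\mu:=\mathbb E[Z\mathbf 1_C]\ge(\kappa-o(1))c.$$
Two tuples that differ in exactly $i$ places both have $\tilde x^{(0)}=x$ with probability $n^{-\ell-i}$. We separate pairs with different answers from pairs with the same answer, and use $q/n\le\lambda\to0$. This gives
$$\mathbb E[Z(Z-1)]\le c\Big(c+\sum_{i=1}^\ell\binom\ell i\lambda^i\Big)=c^2+o(c).$$
By Cauchy–Schwarz,
$$\Pr[C]\ge\frac{\mu^2}{\mathbb E[Z^2\mathbf 1_C]}\ge\frac{\mu^2}{\mu+c^2+o(c)}\ge(1-o(1))\frac{\kappa^2c}{\kappa+c}.$$
Finally, the new subjects form a fraction at most $M/n^\ell=c(V/M)^{\ell-1}=o(c)$ of the names. Removing them proves the theorem. ∎

## D The Overlap Law: Theorem 3 and Corollary 4

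*Proof of Theorem 3.* The step changes only the scores of answers in $[V]$. For such an answer $a$, the change at $x_h$ is $\eta\rho\sum_j\xi_j$, where
$$\xi_j=\Big(\mathbf 1[a_j=a]-\frac1V\Big)\frac{\rho_{jh}}\rho .$$
These variables are independent, centered and at most $1$. Their total variance is at most $v=S_h/(\rho^2V)$, and we may assume $v>0$. For $a$ to reach the stored answer, we need $\sum_j\xi_j\ge r-1+\gamma$.

Put $\tau=\gamma/r$ and $\xi'_j=\xi_j\mathbf 1[\xi_j\le\tau]$. Then either at least $r$ terms exceed $\tau$, or $\sum_j\xi'_j\ge\gamma$.

**Large terms.** Chebyshev's inequality gives $\sum_j\Pr[\xi_j>\tau]\le v/\tau^2$. So the first event has probability at most $(v/\tau^2)^r/r!\le(erv/\gamma^2)^r$.

**Small terms.** For $\theta>0$ and $z\le\tau$, we have $e^{\theta z}\le1+\theta z+z^2(e^{\theta\tau}-1)/\tau^2$. Since $\mathbb E\xi'_j\le0$, the second event has probability at most
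$$\exp\big(v(e^{\theta\tau}-1)/\tau^2-\theta\gamma\big).$$
With $e^{\theta\tau}=1+\gamma\tau/v$, this is at most $(erv/\gamma^2)^r$.

Adding the two bounds and summing over $a$ gives (4). ∎

*Proof of Corollary 4.* The first instance is the reference instance with $\ell=2$ and $c=0.9$. Since $F_2(0.9)>0.34$ and $c\cdot\mathrm{Miss}\le0.009$, Theorem 1(a) gives the claim.

For the second instance, take $n$ even and use four-token names with pools of size $n/2$. Keep orthonormal token vectors, $\eta=1$, margin $\frac34$, and the same $M$ and $V$. Again $d=2n$.

With $\lambda$ as in the first instance, a typical subject shares one token with $(8+o(1))\lambda V$ other new subjects and two tokens with none. Thus $\rho=\frac14$ and $S_h\sim\lambda V/2=\frac12\sqrt{0.9\,V}$. Theorem 3 applies with $r=3$ and $\gamma=1$, and its bound is $O(V^{-1/2})$.

The same tail bound shows that, at a typical new subject, all wrong new answers score below $\frac34$ with probability $1-o(1)$. The correct answer scores $1-\frac1V$ plus a centered term of variance $O(V^{-1/2})$. It therefore exceeds $\frac34$, and wins, with probability $1-o(1)$. ∎
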